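# Uncomputable Identified Sets in Strategic Network Formation Models with Fixed Effects and an Unrestricted Shock Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Li and Xu (2026) derive tractable outer bounds for strategic network formation with individual fixed effects. We show that no computable refinement of these bounds is sharp in general. Our model has finitely many observed types, a common-friends coefficient $\gamma\in[0,1]$, and randomly sampled fixed effects. The shocks are i.i.d., independent of types and fixed effects, and have an unknown, possibly discrete, distribution. For each network size $n\ge4$, every nonempty recursively enumerable set of rationals in $(0,1]$ is the sharp identified set of $\gamma$, for some covariate design and some data distribution with rational probabilities. Hence for every valid algorithm there are data at which $\gamma$ is point identified but the algorithm excludes no rational value in $(0,1]$. Even when point identification is known, it is undecidable whether uniformly valid confidence sets based on independent networks can shrink to the truth. In contrast, at fixed $n$ the identified set is computable if the fixed effects may depend arbitrarily on one another and on all types. Our examples have a unique equilibrium, many types, and discrete shocks.

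## 1 Introduction

Identification in strategic network formation usually trades sharpness for tractability. Gao, Li and Xu (2026, henceforth GLX) obtain bounds that allow both link interdependence and individual fixed effects, without solving the game. Their restrictions difference out the fixed effects on tetrads, or difference out some and integrate out the rest. They note that the resulting set is an outer region, and suggest tightening it with longer cycles, general weights, and the convolution structure of the differenced shock.

This paper asks how far such tightening can go. We study the GLX model with finitely many types, one exogenous covariate with a normalized coefficient, and a common-friends coefficient $\gamma\in[0,1]$. The shocks are i.i.d. and independent of types and fixed effects. Their distribution is unrestricted and may have atoms.

The difference-out strategy can be carried to completion. If the distribution of the vector of fixed effects given all types is unrestricted, the sharp identified set at fixed network size is a computable finite union of intervals (Proposition 1). This set incorporates the convolution structure.

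Integrating out relies on random sampling of agents, and no algorithm can exhaust that assumption. Under random sampling, every nonempty recursively enumerable set of rationals in $(0,1]$ is the sharp identified set for some design and some finite table of rational probabilities (Theorem 1). The table can be the entire distribution of an $n$-agent network for any fixed $n\ge4$, or only its tetrad probabilities. When the endogenous covariate indicates having a common friend, it can also be the limit of tetrad probabilities in a large network. As a result, every valid computable method excludes no rational value in $(0,1]$ in some example where $\gamma$ is point identified.

One might settle for the values of $\gamma$ that fit the data arbitrarily well, since sampling error hides finer distinctions. That set is also uncomputable, even in examples known to be point identified (Theorem 2).

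The equilibrium in our examples is unique and explicit. The difficulty comes from the unknown distributions. Tetrad probabilities can force the shock distribution to have atoms at unknown locations, and can force fixed-effect distributions to be translates and averages of one another. These relations suffice to express integer arithmetic. The main obstacle is that *every* observable probability must be specified without knowing the solution of the encoded problem. We overcome it by padding the distributions so that all solutions generate exactly the same data.

#### Related Literature

GLX build on the tetrad logit of Graham (2017) and the bounding technique of Gao and Wang (2026). Gao and Li (2026) develop finite-sample inference from related inequalities in a model without fixed effects, and do not claim sharpness. In panel models that are linear in an unknown distribution, identified sets can be computed by linear programming (Honoré and Tamer, 2006; see also Botosaru, Loh and Muris, 2026). In a network the same fixed-effect distribution enters an observation several times, so this linearity fails.

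For finite-dimensional polynomial models, identification is decidable by quantifier elimination (Geiger and Meek, 1999), which is also the method behind Proposition 1. Dörfler et al. (2024) and Zubia and Jansen (2026) prove hardness results within that decidable setting. We know of no earlier undecidability result for additive fixed-effects models of link formation.

The closest mathematical result is that of Hatami and Norine (2011), who use Hilbert's tenth problem to show that linear inequalities between subgraph densities are undecidable. Their graphs are arbitrary and the densities vary with the encoded solution. Here heterogeneity is scalar and additive, and all subnetwork probabilities up to a given size are prescribed. Bellec and Fritz (2024) give convergent approximations for related optimization problems over i.i.d. laws.

Several ingredients are borrowed. Lemma 3 is a quantitative form of the idea behind the two-sample test of Lehmann (1951) and the finite forcibility of the half graph (Diaconis, Holmes and Janson, 2008; Lovász and Szegedy, 2011). Combining forcing constraints across many vertex classes is familiar from graph limits (Cooper, Král' and Martins, 2018). Our translation systems resemble the linear equations over polynomial semirings that Narendran (1996) proved undecidable. Encoding Diophantine equations in coefficients of rational series is classical (Salomaa and Soittola, 1978). The padding argument uses the iterated integrals of Chen (1957) and a theorem of Krener (1974).

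Section 2 sets out the model, and Section 3 states the main results. Section 4 expresses arithmetic through relations among distributions, and Section 5 embeds those relations in a network. Section 6 concludes. The longer proofs are in Appendix A.

## 2 Model and Assumptions

### 2.1 Model Setup

Agents $i=1,\dots,n$ have observed types $Z_i$, uniformly distributed on a finite set $\mathcal Z$. The undirected network $Y$ satisfies

$$
Y_{ij}=\mathbf 1\{w(Z_i,Z_j)+\gamma X_{ij}\ge A_i+A_j+\varepsilon_{ij}\},\qquad
X_{ij}=\min\Big\{\sum_{k\ne i,j}Y_{ik}Y_{jk},\ \bar x\Big\}. \tag{1}
$$

The function $w$ is known, symmetric and integer valued. We call $(\mathcal Z,w)$ the *design*. The cap $\bar x$ is a known positive integer: $\bar x=n-2$ gives the number of common friends, and $\bar x=1$ gives the indicator of having one.

The parameter is $\gamma\in[0,1]$. Best responses are monotone, so (1) always has a solution. Equilibrium selection is unrestricted and may be randomized.

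### 2.2 Assumptions

**Assumption 1 (Random Sampling).** The pairs $(Z_i,A_i)$ are i.i.d. The law $\mu_z$ of $A_i$ given $Z_i=z$ is unrestricted.

**Assumption 2 (Shocks).** The $\varepsilon_{ij}$ are i.i.d. and independent of $(Z,A)$. Their CDF $F$ is unrestricted.

Leaving $F$ unrestricted matches the nonparametric bounds in Theorems 1 and 3 of GLX. They impose independence between shocks and fixed effects in their point identification theorem, although their tetrad bounds do not need it.

A *structure* consists of $\gamma$, $F$, $(\mu_z)$ and a selection rule. Its population data form a finite *table* of probabilities, in one of two regimes.

- **Fixed size.** Integers $4\le m\le n$ and the cap $\bar x$ are fixed. For every set of $m$ agents, the table gives the law of the $(Y_{ij},X_{ij})$ among them, conditional on their types. The case $m=4$ gives tetrad probabilities, and $m=n$ gives the entire distribution of the data.
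- **Large network.** Here $\bar x=1$, $m\ge4$ is fixed, and a structure includes a selection rule for each $n$. The table is the limit as $n\to\infty$ of the same conditional law for agents $1,\dots,m$, when that limit exists.

We fix one regime throughout, and put $N=n$ in the first and $N=m$ in the second.

**Definition 1 (Identified Sets).** The *sharp identified set* $\Gamma(P)$ consists of the coefficients of all structures with table $P$. The *limit identified set* $\overline\Gamma(P)$ consists of all $\gamma$ for which some sequence of structures has coefficients tending to $\gamma$ and tables tending to $P$.

A set is *recursively enumerable* (r.e.) if some program lists its elements.

## 3 Limits to Identifying Restrictions

### 3.1 Difference-Out Restrictions

Define $\Gamma^{D}(P)$ in the same way as $\Gamma(P)$, but allow any conditional law of $(A_1,\dots,A_n)$ given $(Z_1,\dots,Z_n)$. The GLX tetrad inequalities remain valid in this larger model. Thus $\Gamma^D(P)$ contains $\Gamma(P)$ and lies inside their tetrad set, even after the convolution structure in their Remark 3 is imposed.

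**Proposition 1 (Computability without Random Sampling).** In the fixed-size regime under Assumption 2, $\Gamma^D(P)$ is a finite union of points and intervals. An algorithm computes it from the design and any rational table $P$.

### 3.2 The Sharp Identified Set

Restoring Assumption 1 changes this conclusion.

**Theorem 1 (Universality).** Maintain Assumptions 1–2, in either regime. From a program listing a nonempty set $\mathcal S\subseteq\mathbb Q\cap(0,1]$, one can compute a design and a rational table $P$ such that

$$\Gamma(P)=\mathcal S .$$

For each $\gamma\in\mathcal S$, the table is generated by a structure with coefficient $\gamma$, bounded fixed effects, finitely supported shocks and a unique equilibrium.

For example, the sharp set can consist of the reciprocals of the primes. Taking the reciprocals of the indices of halting programs gives a single table for which membership in $\Gamma(P)$ is undecidable.

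To compare the sharp set with computable outer regions, define a *refutation procedure* as a program that takes a design, a rational table $P$ generated by the model, and a rational $\gamma$. It may announce that $\gamma$ is excluded, and it may run forever. It is *valid* if it never excludes an element of $\Gamma(P)$. Searching through any enumerable family of valid, checkable restrictions is such a procedure.

**Corollary 1 (Worst-Case Gap).** Under the conditions of Theorem 1, it is undecidable whether $\gamma$ is point identified. Moreover, for every valid refutation procedure and every rational $\gamma_0\in(0,1]$, there is a design and a rational table with $\Gamma(P)=\{\gamma_0\}$ at which the procedure excludes no rational number in $(0,1]$.

*Proof.* Given a program $e$, list $\gamma_0$, run $e$, and list all of $\mathbb Q\cap(0,1]$ if it halts. Theorem 1 produces a table $P_e$ that point identifies $\gamma$ exactly when $e$ does not halt. This proves the first claim.

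The set of $e$ for which the procedure excludes some rational in $(0,1]$ at $P_e$ is r.e. By validity it contains only nonhalting programs. The set of all nonhalting programs is not r.e., so one of them is missed. ∎

### 3.3 Point Identification and Inference

The next result shows that passing to the limit identified set does not restore computability.

**Theorem 2 (Undecidability under Point Identification).** Maintain Assumptions 1–2, in either regime. From a nonconstant integer polynomial $\Pi$ in $d$ variables, one can compute a design and a rational table $P$ with $\Gamma(P)=\{1/2\}$ and

$$
\overline\Gamma(P)=\begin{cases}\{1/2\}&\text{if $\Pi$ has a root in }\{0,1,2,\dots\}^d,\\ \{1/2,\,1\}&\text{otherwise.}\end{cases}
$$

In the second case, $P$ is a limit of tables of structures with $\gamma=1$.

Suppose we observe $M$ independent networks of fixed size, with $m=n$. Fix $\alpha\in(0,1)$, and call a confidence set *uniformly valid* if its coverage is at least $1-\alpha$ at every structure and every $M$.

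**Corollary 2 (Confidence Sets).** In this setting, it is undecidable whether some uniformly valid confidence set shrinks in probability to $\{1/2\}$ at a given table from Theorem 2.

*Proof.* Suppose $\Pi$ has no root. For each $M$, the probability that the set contains $1$ is continuous in the table, so it is at least $1-\alpha$ at $P$.

Suppose $\Pi$ has a root. Collect the coefficients of all structures whose law of $(Y,Z)$ is within $CM^{-1/2}$ of the empirical law. For large $C$ this set is uniformly valid by Hoeffding's inequality. It shrinks to $\{1/2\}$ because $\overline\Gamma(P)=\{1/2\}$.

Existence of a root is undecidable (Matiyasevich, 1970). ∎

**Remark 1 (Scope).** The number of types in our examples grows with $N$ and with the encoded problem, and the large networks are dense. The examples use atoms in $F$. We claim no lower bound for models that require a continuous $F$, such as the logistic model, or that allow dependence between $A$ and $\varepsilon$. The results also do not preclude algorithms that match a table up to a prescribed positive tolerance.

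## 4 Translation Systems

### 4.1 Setup and Definitions

Let $T_t$ translate a measure on $\mathbb R$ by $t$, let $I=T_0$, and let $\mathsf u_t$ be the uniform law on $[0,t]$. Write $\nu\prec\nu'$ if $\max\operatorname{supp}\nu\le\min\operatorname{supp}\nu'$.

**Definition 2 (Translation System).** A *translation system* has real unknowns $s_1,\dots,s_J$, with $g:=s_1$, and finitely many unknown compactly supported probability measures. It imposes finitely many *shift*, *order* and *midpoint* constraints:

$$
\nu=T_\tau\nu'\quad(\tau\in\{0,1,s_1,\dots,s_J\}),\qquad \nu\prec\nu',\qquad \nu=\tfrac12(\nu'+\nu'').
$$

Each system comes with an integer $B\ge2$. A solution is *regular* if $s\in[0,1]^J$, $g>0$, and all measures are atomless and supported in $[-B,B]$. A *$\delta$-solution* meets the same requirements, except that the two sides of one shift constraint may differ by at most $\delta$ in total variation.

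Auxiliary measures allow three further kinds of constraint.

1. Chaining shifts gives translation by any integer combination $\tau$ of $1,s_1,\dots,s_J$.
2. The linear equation $\tau=0$ is expressed by $\nu=T_\tau\nu$, for a measure $\nu$ used nowhere else.
3. We may impose any identity $\sum_k c_kT_{\tau_k}\nu_k=0$ with rational coefficients summing to zero. Clear denominators and move the negative terms across. Add common terms until each side has $2^l$ summands, and average each side by repeated midpoints.

The auxiliary measures are averages of translates of the original ones. They inherit atomlessness and, when $s\in[0,1]^J$, a computable support bound. It therefore suffices to exhibit the original unknowns.

### 4.2 Arithmetic

Our basic constraint, with a new unknown measure $Q$ at each use, is

$$
R_r(U,V;t,s):\qquad (I-T_t)(U-V)=(I-T_s)(I-T_r)Q. \tag{2}
$$

Integrating $x^2$ against both sides gives

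$$
t\,h=s\,r,\qquad h:=\operatorname{mean}(V)-\operatorname{mean}(U). \tag{3}
$$

Using the same pair $(U,V)$ twice therefore equates two ratios. If $U$ and $V$ are confined to a short interval, (2) also forces $t/s$ to be an integer. These observations lead to the following results, proved in Appendix A.

**Lemma 1 (Enumerable Sets).** From a program listing $\mathcal S\subseteq\mathbb Q\cap(0,1]$, one can compute a system such that every atomless solution has $g\in\mathcal S$, and every $g\in\mathcal S$ occurs in a regular solution.

**Lemma 2 (Limits).** From $\Pi$ as in Theorem 2, one can compute a system with these properties.

1. Every solution has $g\in\{1/2,1\}$, every atomless solution has $g=1/2$, and a regular solution exists.
2. If $\Pi$ has a root in nonnegative integers, no solution has $g=1$.
3. Otherwise, for every $\delta\in(0,1)$ there is a $\delta$-solution with $g=1$.

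## 5 Embedding in the Network Model

### 5.1 Enforcing and Concealing the Constraints

Comparisons among three agents can force two distributions to be equal. For independent $\xi_1,\xi_2\sim\nu$ and $\xi_1',\xi_2'\sim\nu'$, define

$$
\Phi(\nu,\nu')=\tfrac16-\mathbb P(\xi_1\le\xi_1')+\tfrac12\mathbb P(\max\{\xi_1,\xi_2\}\le\xi_1')+\tfrac12\mathbb P(\xi_1\le\min\{\xi_1',\xi_2'\}).
$$

**Lemma 3 (Three-Agent Test).** We have $\Phi\ge0$, with equality if $\nu=\nu'$ is atomless. The two CDFs differ everywhere by at most $(6\Phi)^{1/3}$, and each atom of either law has mass at most $2(6\Phi)^{1/3}$.

Testing a shift constraint in this way reveals nothing further, because i.i.d. atomless draws are in uniformly random order. Testing a midpoint constraint reveals how $\nu'$ and $\nu''$ interleave, and that depends on the solution. We must conceal this information.

For finite atomless measures $\nu_1,\nu_2$, the *order profile* $\sigma(\nu_1,\nu_2)$ is the list of numbers

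$$
\sigma_\omega=(\nu_{\omega_1}\otimes\cdots\otimes\nu_{\omega_l})\{x_1<\dots<x_l\},\qquad \omega\in\{1,2\}^l,\quad 1\le l\le N .
$$

For probability measures, it determines the law of the ordering of up to $N$ independent draws from known mixtures of $\nu_1$ and $\nu_2$.

**Lemma 4 (Padding).** There are a rational $\eta\in(0,1)$ and a rational profile $\sigma^*$, depending only on $N$, with the following property. For any atomless probability measures $\nu_1,\nu_2$ on $[-B,B]$, there are atomless probability measures $\rho_1,\rho_2$ on $[B+1,B+2]$ with

$$
\sigma\big(\eta\nu_1+(1-\eta)\rho_1,\ \eta\nu_2+(1-\eta)\rho_2\big)=\sigma^* .
$$

Given a system, replace each midpoint constraint $\nu_0=\frac12(\nu_1+\nu_2)$ by

$$
\hat\nu_l=\eta\nu_l+(1-\eta)\rho_l,\qquad \hat\nu_0=\tfrac12(\hat\nu_1+\hat\nu_2),\qquad T_1\nu_l\prec\rho_{l'}\qquad(l,l'\in\{0,1,2\}), \tag{4}
$$

with new unknowns $\hat\nu_l,\rho_l$. The order constraints separate the supports of the $\nu_l$ from those of the $\rho_l$, so (4) implies the original constraint.

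Conversely, Lemma 4 extends every regular solution or $\delta$-solution to (4), with $\rho_0=\frac12(\rho_1+\rho_2)$ and $B$ increased by 2. We always use this extension. In every *mixture constraint* $\nu=\lambda\nu'+(1-\lambda)\nu''$ of (4), the profile $\sigma(\nu',\nu'')$ is then rational and known in advance. Either $\nu'$ lies entirely to the left of $\nu''$, or the profile is $\sigma^*$.

Finally, add two measures and the constraint $\nu_{\mathsf a}=T_g\nu_{\mathsf b}$. Extend solutions by $\nu_{\mathsf b}=\mathsf u_g$.

### 5.2 The Design

Most types carry a sign. A *channel* is a designated pair of one positive and one negative type, labeled with a shift.

**Trees.** Give each unknown measure a positive root type. For each occurrence of that measure in a constraint, attach to the root a path of $N$ or $N+1$ new types with alternating signs. Consecutive types form channels with shift $0$. The end of the path is the *port* of that occurrence, and the length is chosen to give it the sign required below.

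**Constraints.** Join the ports as follows.

- For $\nu=T_\tau\nu'$, join a positive port of $\nu$ to a negative port of $\nu'$ by a channel with shift $\tau$.
- For $\nu\prec\nu'$, do the same with shift $0$.
- For $\nu=\lambda\nu'+(1-\lambda)\nu''$, join positive ports of $\nu'$ and $\nu''$ to one negative port of $\nu$, with shift $0$.

**Strategic channel.** Attach two more such paths, ending in a positive port $\mathsf a$ of $\nu_{\mathsf a}$ and a negative port $\mathsf b$ of $\nu_{\mathsf b}$. Join them with shift $0$.

**Other types.** For $j=0,\dots,J+1$, add a *calibration pair* of two new types with opposite signs. Add three unsigned types: two *anchors* and a *hub* $\mathsf c$.

Put $L=B+\bar x$, $D=13L$, $q=1/(J+2)$, $p_j=(j+1)q$ and $s_0=0$. Define $w$ by the following table.

| Pair of types | $w$ |
|---|---|
| Channel with shift $s_j$, $0\le j\le J$ (*level* $j$) | $(2j+2)D$ |
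| Channel with shift $1$ (level $0$) | $2D+1$ |
| Calibration pair $j$ | $(2j+1)D$ |
| Positive type and first anchor, or negative type and second anchor | $2B$ |
| Hub and $\mathsf a$, or hub and $\mathsf b$ | $(2J+4)D$ |
| Every other pair, including two equal types | $-2L$ |

The pairs in the first five rows form the *type graph*. Without the hub it is bipartite, so its only triangle is $\mathsf{abc}$.

### 5.3 Embedding Result

**Proposition 2 (Embedding).** Maintain Assumptions 1–2, in either regime. From a translation system that has a regular solution, one can compute the design above and a rational table $P$ with the following properties.

(a) Every regular solution yields a structure with $\gamma=g$ and table $P$. It has bounded fixed effects, finitely supported shocks and a unique equilibrium. Every $\delta$-solution yields a structure with $\gamma=g$ whose table is entrywise within $N\delta$ of $P$.

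(b) If $\gamma\in\overline\Gamma(P)$, the system has a solution with $g=\gamma$. If $\gamma\in\Gamma(P)$, it has an atomless one.

Theorem 1 follows from Proposition 2 and Lemma 1. Theorem 2 follows from Proposition 2 and Lemma 2.

## 6 Conclusion

With finitely many types, fixed network size and an unrestricted distribution of independent shocks, the GLX tetrad bounds can be tightened computably to the sharp difference-out set. No algorithm reaches the sharp set under random sampling, and in the worst case any valid algorithm fails to exclude a single positive rational value. Whether the sharp set becomes computable when the shock distribution must be continuous remains open.

## References

Agrachev, A. A. and Y. L. Sachkov (2004): *Control Theory from the Geometric Viewpoint*, Springer.

Bellec, P. C. and T. Fritz (2024): "On maximizing the probability of a linear inequality between iid random variables," arXiv:2412.15179.

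Botosaru, I., I. Loh, and C. Muris (2026): "An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference," arXiv:2609.32076.

Chen, K.-T. (1957): "Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula," *Annals of Mathematics*, 65, 163–178.

Cooper, J. W., D. Král', and T. L. Martins (2018): "Finitely forcible graph limits are universal," *Advances in Mathematics*, 340, 819–854.

Davis, M., H. Putnam, and J. Robinson (1961): "The decision problem for exponential Diophantine equations," *Annals of Mathematics*, 74, 425–436.

Diaconis, P., S. Holmes, and S. Janson (2008): "Threshold graph limits and random threshold graphs," *Internet Mathematics*, 5, 267–320.

Dörfler, J., B. van der Zander, M. Bläser, and M. Liśkiewicz (2024): "On the complexity of identification in linear structural causal models," arXiv:2407.12528.

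Gao, W. Y. and M. Li (2026): "Single-network finite-sample inference in strategic network formation models," arXiv:2607.27505.

Gao, W. Y., M. Li, and Z. Xu (2026): "Tractable identification of strategic network formation models with unobserved heterogeneity," arXiv:2603.08634.

Gao, W. Y. and R. Wang (2026): "Identification in nonlinear dynamic panel models under partial stationarity," *Journal of Econometrics*, 253, 106185.

Geiger, D. and C. Meek (1999): "Quantifier elimination for statistical problems," *Proceedings of UAI*, arXiv:1301.6698.

Graham, B. S. (2017): "An econometric model of network formation with degree heterogeneity," *Econometrica*, 85, 1033–1063.

Hatami, H. and S. Norine (2011): "Undecidability of linear inequalities in graph homomorphism densities," *Journal of the American Mathematical Society*, 24, 547–565.

Honoré, B. E. and E. Tamer (2006): "Bounds on parameters in panel dynamic discrete choice models," *Econometrica*, 74, 611–629.

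Krener, A. J. (1974): "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM Journal on Control*, 12, 43–52.

Lehmann, E. L. (1951): "Consistency and unbiasedness of certain nonparametric tests," *Annals of Mathematical Statistics*, 22, 165–179.

Lovász, L. and B. Szegedy (2011): "Finitely forcible graphons," *Journal of Combinatorial Theory, Series B*, 101, 269–301.

Matiyasevich, Y. (1970): "Enumerable sets are Diophantine," *Doklady Akademii Nauk SSSR*, 191, 279–282.

Narendran, P. (1996): "Solving linear equations over polynomial semirings," *Proceedings of LICS*, 466–472.

Salomaa, A. and M. Soittola (1978): *Automata-Theoretic Aspects of Formal Power Series*, Springer.

Tarski, A. (1951): *A Decision Method for Elementary Algebra and Geometry*, University of California Press.

Zubia, M. and N. Jansen (2026): "On the computational complexity of hidden Markov model identification," arXiv:2610.09104.

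## A Proofs

### A.1 Proof of Proposition 1

Fix a type vector $z\in\mathcal Z^n$. The law of $Y$ given $Z=z$ is a mixture of its laws given $(Z,A)=(z,a)$. By Carathéodory's theorem, $2^{\binom n2}$ values of $a$ suffice.

Given these values, the equilibrium set depends on the shocks only through comparisons with the finitely many cutoffs $w(z_i,z_j)+\gamma x-a_i-a_j$, for $x=0,\dots,\bar x$. The probability of each equilibrium set is a polynomial in the values of $F$ at the cutoffs. Those values can be any numbers in $[0,1]$ such that $c\le c'$ implies $F(c)\le F(c')$. Selection contributes one probability vector for each $z$, $a$ and equilibrium set.

Thus $\Gamma^D(P)$ is a projection of a set defined by an explicit Boolean combination of polynomial inequalities. Effective quantifier elimination over the reals (Tarski, 1951) gives the result. ∎

### A.2 Proof of Lemma 1

The Davis–Putnam–Robinson–Matiyasevich theorem states that every r.e. set of tuples of positive integers is a projection of the set of positive integer zeros of an integer polynomial. The polynomial is computable from a listing program.

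Apply this to $\{(k_1,k_2):k_1/k_2\in\mathcal S\}$. Move negative terms across and name all intermediate sums and products. We obtain equations of the forms $k_i=1$, $k_i+k_j=k_l$ and $k_ik_j=k_l$ in positive integers $k_1,\dots,k_d$. Their solutions give exactly the ratios $k_1/k_2\in\mathcal S$.

Take real unknowns $g,y,r,t_1,\dots,t_d$ and measures $U_i,V_i$. For each $i$ impose

$$
\nu\prec T_{2r}\nu'\ \text{ for all }\nu,\nu'\in\{U_i,V_i\},\qquad U_i\prec T_{t_i}U_i,\qquad R_r(U_i,V_i;t_i,5r).
$$

Represent the three forms of equation by $t_i=5r$, by $t_i+t_j=t_l$, and by $R_r(U_i,V_i;t_l,t_j)$, respectively. Finally impose $R_r(U_2,V_2;1,y)$ and $R_r(U_1,V_1;g,y)$.

*Step 1: Atomless solutions give integers.* The order constraints and atomlessness imply $r>0$ and $t_i>0$. They also place $U_i$ and $V_i$ in a common interval of length $2r$. By (3), $t_ih_i=5r^2$, so $U_i-V_i\ne0$.

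Reduce $R_r(U_i,V_i;t_i,5r)$ modulo $5r$. Its right side vanishes, so the image of $U_i-V_i$ on the circle is invariant under rotation by $t_i$. That image is nonzero and supported in a closed arc covering two fifths of the circle. The running averages of an orbit of a nontrivial rotation tend to the center of the circle, so no such orbit fits in that arc. Hence $t_i=5rk_i$ for a positive integer $k_i$, and $h_i=r/k_i$.

By (3), each constraint $R_r(U_i,V_i;t,s)$ now gives $t=k_is$. The $k_i$ therefore solve the integer equations, $y=1/k_2$, and $g=k_1/k_2\in\mathcal S$.

*Step 2: Integers give regular solutions.* Given an integer solution, set $r=1/(5\max_i k_i)$, $t_i=5rk_i$, $y=1/k_2$ and $g=k_1/k_2$. Take

$$
U_i=\mathsf u_r,\qquad V_i=(1-k_i^{-1})\mathsf u_r+k_i^{-1}T_r\mathsf u_r .
$$

Then $U_i-V_i=k_i^{-1}(I-T_r)\mathsf u_r$. Every use of (2) has $t=k_is\le1$, and holds by telescoping with $Q=k_i^{-1}\sum_{l=0}^{k_i-1}T_{ls}\mathsf u_r$. The order constraints hold, all real unknowns lie in $(0,1]$, and these measures are supported in $[0,2]$. ∎

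### A.3 Proof of Lemma 2

*Step 1: Squaring.* For a new pair $(U,V)$, the constraints $R_1(U,V;1,x)$ and $R_1(U,V;x,y)$ force $y=x^2$, by (3).

Conversely, let $y=x^2$ with $x\in(0,1]$. Take $U=\mathsf u_x*\mathsf u_y$ and $V=(1-x)U+xT_1U$. The identity $s(I-T_t)\mathsf u_s=t(I-T_s)\mathsf u_t$ shows that the two constraints hold with $Q=\mathsf u_1*\mathsf u_y$ and $Q=\mathsf u_x*\mathsf u_x$, respectively.

*Step 2: The system.* Impose

$$
y=g^2,\quad 2y-3g+1=0,\quad v=2-2g,\quad 2t_0=1,\quad t_i^2=t_{i-1}\quad(1\le i\le d).
$$

Then $g\in\{1/2,1\}$. By Eisenstein's criterion, $t_d$ has degree $2^d$ over $\mathbb Q$. Since $t_i=t_d^{2^{d-i}}$, the numbers $1,t_1,\dots,t_d$ are linearly independent over $\mathbb Q$.

For $k\in\{0,1,\dots\}^d$, write $|k|=\sum_i k_i$. Choose an integer $C\ge1$ for which $K=\sum_k(C\Pi(k)^2-1)2^{-|k|}$ is positive, and put

$$
c_k=K^{-1}(C\Pi(k)^2-1)2^{-|k|}.
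$$

The $c_k$ are absolutely summable and sum to one. They are all nonnegative exactly when $\Pi$ has no root.

Their generating function is $\sum_kc_kx^k=\varphi(x)/\psi(x)$, where $\psi(x)=\prod_i(1-x_i/2)^{2\deg\Pi+1}$ and $\varphi$ is a computable polynomial with rational coefficients. Write $\varphi(T)$ and $\psi(T)$ for the operators obtained by substituting $T_{t_i}$ for $x_i$. With new measures $U,V,Q,Q'$ and an integer $C'$ chosen in Step 4, impose

$$
U\prec T_vU,\qquad (I-T_{t_1})E=C'(I-T_1)(Q-Q'),\quad\text{where } E:=\psi(T)V-\varphi(T)U. \tag{5}
$$

*Step 3: Necessary conditions.* Let a bar denote reduction modulo 1. The signed measure $\bar E$ has mass zero and, by (5), is invariant under an irrational rotation. All its Fourier coefficients vanish, so $\bar E=0$. Inverting each factor $I-T_{t_i}/2$ by its geometric series gives

$$
\bar V=\sum_kc_kT_{k\cdot t}\bar U,\qquad k\cdot t=\sum_{i=1}^dk_it_i . \tag{6}
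$$

If $g=1$, then $v=0$ and $U$ is a point mass, so the solution is not atomless. The points $k\cdot t$ are distinct modulo 1, so (6) then forces every $c_k\ge0$. Thus $\Pi$ has no root.

*Step 4: Construction.* Take the $t_i$ positive. Let either $(g,v)=(1/2,1)$ or, if $\Pi$ has no root, $(g,v)=(1,\delta)$. Put $U=\mathsf u_v$ and define $V$ on $[0,1)$ by (6). This is an atomless probability measure: it is uniform in the first case, and a mixture of atomless laws in the second.

Since $\bar E=0$, the signed measure $E'=\sum_{l\ge0}T_lE$ vanishes to the right of the support of $E$, and $(I-T_1)E'=E$. The degrees and coefficients of $\varphi$ and $\psi$ give computable bounds on its support and total variation, independent of $v$. The measure $(I-T_{t_1})E'$ is atomless and has mass zero. Choose $C'$ above the bound on its total variation. Divide its positive and negative parts by $C'$, and add the same multiple of $\mathsf u_1$ to each, to obtain probability measures $Q,Q'$ satisfying (5).

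In the first case every constraint holds. In the second, only $v=2-2g$ fails, by $\delta$. That equation is encoded by a closed chain of shifts on measures used nowhere else. Choose them as translates of $\mathsf u_1$ satisfying all but the last shift. Its two sides then differ by $\delta$ in total variation. ∎

### A.4 Proof of Lemma 3

Let $G,G'$ be the two CDFs, and set $\Omega=\{(u,v)\in(0,1)^2:G^{-1}(u)\le G'^{-1}(v)\}$. Its sections in $u$ are initial intervals and its sections in $v$ are terminal intervals. The three probabilities in $\Phi$ are therefore $\int_\Omega1$, $2\int_\Omega u$ and $2\int_\Omega(1-v)$. Since $\int_{\{u\le v\}}(v-u)=1/6$,

$$
\Phi=\tfrac16-\int_\Omega(v-u)=\int_{\Omega\,\triangle\,\{u\le v\}}|v-u|\ \ge0 .
$$

For equal atomless laws the three probabilities are $1/2,1/3,1/3$, so $\Phi=0$.

For each $x$, the triangles $\{G'(x-)<v<u<G(x)\}$ and $\{G(x)<u<v<G'(x)\}$ lie in the symmetric difference. A triangle of side $a$ contributes $a^3/6$. With $\kappa=(6\Phi)^{1/3}$, it follows that

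$$G(x)\le G'(x-)+\kappa\quad\text{and}\quad G'(x)\le G(x)+\kappa\quad\text{for all }x.$$

These two inequalities give both remaining claims. ∎

### A.5 Proof of Lemma 4

*Step 1: Profiles lie in a Lie group.* Work in the algebra of real polynomials in noncommuting letters $\ell_1,\ell_2$, discarding words longer than $N$. Identify a profile with $1+\sum_\omega\sigma_\omega\ell_{\omega_1}\cdots\ell_{\omega_l}$.

If one pair of measures lies to the left of another, the profile of their sum is the product of their profiles. A single atomless block of mass $t$ in measure $i$ has profile $\exp(t\ell_i)$. Let $\Sigma$ be the set of finite products of these exponentials with $t\ge0$. Placing uniform blocks side by side realizes each element of $\Sigma$ by a pair of measures on $[B+1,B+2]$.

Let $\mathfrak g$ be the nilpotent Lie algebra generated by $\ell_1,\ell_2$. By the Baker–Campbell–Hausdorff formula, $\mathcal G=\exp\mathfrak g$ is a closed Lie group containing $\Sigma$.

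Every profile lies in $\mathcal G$. Indeed, cut the line into intervals of combined mass at most $t$, and within each interval place the first measure before the second. The new profile lies in $\Sigma$. It differs from the old one by $O(t)$, since only tuples with two points in one interval are affected. Now let $t\to0$.

*Step 2: An interior target.* Krener's theorem states that if the iterated brackets of a family of smooth vector fields span every tangent space, then the set reachable from a point by following those fields forward in time has nonempty interior (Krener, 1974; Agrachev and Sachkov, 2004, Theorem 8.1). Applied to the left-invariant fields $\ell_1,\ell_2$, it shows that $\Sigma$ has an interior point in $\mathcal G$.

Multiply this point by $\exp(\ell_1)\exp(\ell_2)$, so that both total masses are positive. Perturb its block masses to rationals. Then rescale $\ell_1$ and $\ell_2$ so that both total masses equal one; this is an automorphism of $\mathcal G$ preserving $\Sigma$. Each operation keeps the point in the interior. Call the resulting rational profile $\sigma^*$.

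*Step 3: Compensation.* The coordinates of $\sigma=\sigma(\eta\nu_1,\eta\nu_2)$ of length $l$ are at most $\eta^l$. Hence $\sigma\to1$ as $\eta\to0$, uniformly in $\nu_1,\nu_2$. For a sufficiently small rational $\eta$, we therefore always have $\sigma^{-1}\sigma^*\in\Sigma$. This element has both total masses equal to $1-\eta$. Realize it on $[B+1,B+2]$ as the profile of $((1-\eta)\rho_1,(1-\eta)\rho_2)$, and apply the product rule. ∎

### A.6 Proof of Proposition 2

**Part (a).**

*Step 1: The structure.* Take a regular solution or a $\delta$-solution, extended as in Section 5.1, and set $\gamma=g$. Let the shocks be uniform on the $J+2$ points

$$0\quad\text{and}\quad(2j+2)D-s_j\quad(0\le j\le J).$$

An agent whose type lies in the tree of $\nu$ draws a *position* $\xi\sim\nu$. Her fixed effect is $\xi$ if the type is positive and $-\xi$ if it is negative. All other fixed effects are zero.

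Since $|A_i|\le B$, pairs outside the type graph never link and hub pairs always link, whatever the value of $X$. The only triangle is $\mathsf{abc}$. Hence $X=0$ on anchor pairs, calibration pairs and nonstrategic channels. On the strategic channel, $X$ is the number of hub agents capped at $\bar x$. This determines every link, so the equilibrium is unique.

Given types and positions, links are independent. Anchor pairs link with probability $q$, and calibration pair $j$ with probability $p_j$. On a channel with level $j$ and shift $\tau$, positive and negative agents with positions $\xi$ and $\xi'$ link with probability

$$
p_j+q\,\mathbf 1\{\xi\le\xi'+\tau+\gamma X\}. \tag{7}
$$

*Step 2: The table does not depend on the solution.* Consider a regular solution. Fix the types of $N$ agents and the value of $X$ on the strategic channel. It suffices to find the joint law of the indicators in (7).

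Split the types present into connected components under the channels among them. Different components are independent. Ports in the same tree are at least $2N$ channels apart. A component therefore meets the ports of at most one constraint, counting the strategic channel as a constraint, and never connects two ports through a tree. There are five cases.

- *No constraint channel.* Positions are i.i.d. and atomless, so their order is uniformly random.
- *A shift channel.* Add $\tau$ to all positions on the $\nu'$ side. Comparisons within that side are unchanged, and we are in the first case.
- *An order channel.* All indicators across the channel equal one. The two sides have independent uniformly random orders.
- *Mixture channels.* The law of the ordering is determined by $\lambda$ and the known profile $\sigma(\nu',\nu'')$.
- *The strategic channel.* The two sides are uniform on $[g,2g]$ and $[0,g]$. Indicators across the channel are almost surely zero if $X=0$ and one if $X\ge2$. If $X=1$, we are in the shift case with $\tau=g$.

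In every case the law is rational and can be computed without knowing the solution. The objects $\eta$ and $\sigma^*$ are constants of the algorithm, since $N$ is fixed. This defines $P$ in the fixed-size regime, where $X$ is a function of $Y$.

In the large-network regime, every pair in the type graph links when its shock is zero. Hence, with probability tending to one, $X_{ij}=1$ exactly when the two types have a common neighbor in that graph. The calculation above, with $X=1$ on the strategic channel, gives the limiting table.

For a $\delta$-solution only one shift case changes. In that case the shifted positions can be coupled with i.i.d. positions, with failure probability at most $N\delta$.

**Part (b).**

Fix a structure from part (a) with table $P$, and call it the *reference*. If $\gamma\in\overline\Gamma(P)$, there is a sequence of structures with $\gamma_k\to\gamma$ whose finite-network tetrad probabilities converge to those of $P$. In the large-network regime, we obtain it by choosing sufficiently large sizes $n_k$. If $\gamma\in\Gamma(P)$, we keep $(\gamma,F,\mu)$ fixed along the sequence. We mostly suppress the index $k$.

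Condition on the types in a tetrad, and put $W_{ij}=F(w(Z_i,Z_j)-A_i-A_j)$. On anchor pairs, calibration pairs and nonstrategic channels, the table implies $X_{ij}=0$ with probability tending to one. By Assumption 2, we obtain the following fact.

> (★) The expectation of any product of affine functions of the $W_{ij}$, over distinct dyads of these kinds in a tetrad, converges to its reference value.

*Step 1: Bounding the fixed effects.* Let $\pi_k\to0$ be the largest link probability for two agents of equal type. Choose $\kappa_k\in(0,1)$ with $\kappa_k\to0$ and $\pi_k/\kappa_k\to0$. Adding a constant to the shocks and subtracting half of it from each fixed effect changes nothing observable. We may thus assume $F(0)\ge\kappa_k$ and $F(x)\le\kappa_k$ for $x<0$.

Two agents of type $z$ must link if both fixed effects are below $-L$ and their shock is at most zero. Hence $\kappa_k\,\mu_z(-\infty,-L)^2\le\pi_k$, and $\mu_z(-\infty,-L)\to0$ for every type.

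For a signed type $z$ with anchor $o$, let $d(x)=\int F(2B-x-x')\,\mu_o(dx')$. By (★), the first two moments of $d(A)$ under $\mu_z$ tend to $q$ and $q^2$. Thus $d(A)\to q$ in probability. For $x>3L$, however, $d(x)\le\kappa_k+\mu_o(-\infty,-L)\to0$. Therefore

$$
\mu_z[-3L,3L]\to1\quad\text{for every signed type }z. \tag{8}
$$

*Step 2: Channels are comparisons.* The calibration pairs and (8) give

$$
F((2j+1)D-6L)\le p_j+o(1),\qquad F((2j+1)D+6L)\ge p_j-o(1).
$$

On a level-$j$ channel, the argument of $F$ lies in $[(2j+1)D+6L,\ (2j+3)D-6L]$ with probability tending to one, because $D\ge12L+1$. Let $H_j$ be the truncation of $(F-p_j)/q$ to $[0,1]$. On such a channel we may then replace $F$ by $p_j+qH_j$, with an $L^1$ error tending to zero. The same applies to the argument $2D+\gamma_k-A_1-A_2$ on the strategic channel.

Fix a nonstrategic channel of level $j$. Let agents $1,3$ have its positive type and agents $2,4$ its negative type, and put $h_{il}=H_j(w-A_i-A_l)$. By (★),

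$$
\mathbb E[h_{12}h_{34}(1-h_{14})(1-h_{32})]\to0 .
$$

The reference value is zero because the four corresponding comparisons in (7) are incompatible. With $f=h(1-h)$, two applications of the Cauchy–Schwarz inequality give

$$
(\mathbb Ef_{12})^4\le\mathbb E[f_{12}f_{34}f_{14}f_{32}]\le\mathbb E[h_{12}h_{34}(1-h_{14})(1-h_{32})]\to0 .
$$

Let $e_j=\inf\{x:H_j(x)\ge1/2\}$. It is bounded along the sequence, by the normalization and the calibration bounds. Since $|h-\mathbf 1\{h\ge1/2\}|\le2f$ and $H_j$ is right-continuous, $h_{12}$ differs from $\mathbf 1\{w-A_1-A_2\ge e_j\}$ by $o(1)$ in $L^1$.

Define positions by $\xi=A$ for positive types and $\xi=2D-e_0-A$ for negative types. Define $s_j=2jD+e_0-e_j$, so that $s_0=0$. On every nonstrategic channel with shift $\tau$, we have shown that

$$
\mathbb E\,\big|h_{12}-\mathbf 1\{\xi_1\le\xi_2+\tau\}\big|\to0 . \tag{9}
$$

*Step 3: The limit solves the system.* By (8), we may pass to a subsequence on which the $s_j$ converge and the position laws converge weakly to compactly supported laws.

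For each tree channel and each shift channel, evaluate $\Phi$ at the laws of $\xi_1$ and $\xi_2+\tau$. For each mixture constraint, evaluate it at the prescribed mixture of the two positive ports' laws and the negative port's law. Each value is a fixed affine combination of expectations of products of comparisons on at most three agents. Its reference value is zero, so it tends to zero by (★) and (9).

Lemma 3 now shows that all types in a tree have the same limit law, and that the limits satisfy the shift and mixture constraints. On an order channel, $\mathbb P(\xi_1\le\xi_2)\to1$. This event is closed, so the order constraint also holds in the limit. We have a solution of the padded system, and hence of the original one.

Lemma 3 also shows that the largest atom of each position law in a tree tends to zero. If $\mu$ is fixed along the sequence, each such law is a translate of one fixed law, which must be atomless. Its limit is again a translate of that law. The solution is then atomless.

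*Step 4: The coefficient equals $g$.* Let $\Delta$ be the difference of two independent draws from the limit $\nu_{\mathsf b}$. It is symmetric, and $\mathbb P(|\Delta|<t)>0$ for every $t>0$. Thus

$$
\mathbb P(\Delta\ge t)=\mathbb P(\Delta\le-t)<1/2. \tag{10}
$$

On a channel in the tree of $\nu_{\mathsf b}$, put $\Delta_k=\xi_2-\xi_1$. Then $h_{12}=H_0(e_0+\Delta_k)$, $\Delta_k$ converges weakly to $\Delta$, and $\mathbb P(\Delta_k\ge0)\to1/2$. By (10), both $\mathbb P(0\le\Delta_k<t)$ and $\mathbb P(-t<\Delta_k<0)$ have positive lower limits. Monotonicity of $H_0$ and (9) give

$$
H_0(e_0+t)\to1,\qquad H_0(e_0-t)\to0\qquad\text{for every }t>0. \tag{11}
$$

Now condition on $Z_1=\mathsf a$ and $Z_2=\mathsf b$. Up to probability $o(1)$, the event $\{X_{12}=1\}$ equals an event of fixed positive probability that is independent of $(A_1,A_2,\varepsilon_{12})$. In the large-network regime this is the sure event. In the fixed-size regime it is the event that the capped number of hub agents is one. Indeed, $n$ is fixed, hub pairs link with probability tending to one, and pairs outside the type graph link with probability tending to zero.

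The table gives $\mathbb P(Y_{12}=1\mid X_{12}=1)\to p_0+q/2$. By Step 2,

$$
\mathbb E\,H_0(e_0+\xi_2-\xi_1+\gamma_k)\to1/2 .
$$

Since $\nu_{\mathsf a}=T_g\nu_{\mathsf b}$, the variable $\xi_2-\xi_1+\gamma_k$ converges weakly to $\Delta+\gamma-g$. If $\gamma-g=2t>0$, then (10) and (11) make the lower limit of this expectation at least $\mathbb P(\Delta>-t)>1/2$. If $\gamma-g=-2t<0$, they make its upper limit at most $\mathbb P(\Delta\ge t)<1/2$. Hence $\gamma=g$. ∎
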